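# UPPER AND LOWER CLASSES FOR EMPIRICAL MEASURES AND SUMS OF RANDOM VECTORS

Claude

*Autonomous unpublished manuscript*

Let $S_n$ be a sum of $n$ i.i.d. random vectors in a separable Banach space. Let $U_n$ be closed symmetric convex neighborhoods of 0 such that $n^{-\gamma}U_n$ increases for some $\gamma>0$. Suppose that $\liminf\Pr(S_n\in\theta U_n)>0$ for some $\theta<1$. We show that $S_n\in U_n$ for all large $n$, almost surely, if and only if two series converge. No moments, central limit theorem or geometry of the space are assumed. The result also holds for suitably measurable empirical processes. It extends Chung's integral test to every nondegenerate Suslin Donsker class or Strassen log log class, with the tail of the empirical supremum in the series. The Gaussian tail can be used instead under a weak rate of equicontinuity, but not for all Donsker classes. The examples also answer two questions of Kuelbs and Dudley.

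*Key words and phrases.* Integral test, log log law, empirical measures, Donsker class, hypercontractivity.

## 1. Introduction and preliminaries

Let $X_1,X_2,\dots$ be independent observations from a law $P$ on $(X,\mathcal A)$, with empirical measures $P_n$. Put $\nu_n:=n^{1/2}(P_n-P)$ and $LLn:=\ln\ln\max(n,16)$. For $\mathcal C\subset\mathcal A$, let $\|\cdot\|_{\mathcal C}$ be the supremum norm over $\mathcal C$, and put

$$A(n,\mathcal C):=\|\nu_n\|_{\mathcal C}/(2LLn)^{1/2},\qquad \sigma(\mathcal C):=\sup_{C\in\mathcal C}\big(P(C)(1-P(C))\big)^{1/2},$$

$$LS(\mathcal C):=\limsup_n A(n,\mathcal C),\qquad \Gamma(\mathcal C):=\inf\{c>0:\Pr(A(n,\mathcal C)>c)\to0\}.$$

Kuelbs and Dudley (1980) call $\mathcal C$ a *log log class* if $LS(\mathcal C)=\sigma(\mathcal C)$ a.s. They call it a *Strassen log log class* if, almost surely, $\nu_n/(2LLn)^{1/2}$ is relatively compact for $\|\cdot\|_{\mathcal C}$ with cluster set

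$$B_{\mathcal C}:=\Big\{C\mapsto\int_Cf\,dP:\ \int f\,dP=0,\ \int f^2dP\le1\Big\}.$$

They proved that Donsker classes have this property, under a measurability condition. Ledoux and Talagrand (1988) characterized the log log law in Banach spaces, and Einmahl and Li (2008) treated general normalizations.

These are first order results. They do not decide whether a boundary asymptotic to the critical one is crossed infinitely often. For half-lines and a continuous law on $\mathbb R$, Chung (1949) had decided this: for nondecreasing $\varphi_n>0$, the probability that $\|\nu_n\|_{\mathcal C}>\varphi_n$ infinitely often (i.o.) is 0 or 1 according as

$$\sum_n n^{-1}\varphi_n^2\exp(-2\varphi_n^2)\tag{1.1}$$

converges or diverges. This is the analogue of the test of Kolmogorov, Petrovsky (1935), Erdős (1942) and Feller (1946).

Adler and Brown (1986) extended Chung's test to distribution functions on $\mathbb R^k$. For sums in $\mathbb R^k$, see Dierickx and Einmahl (2018). Brownian motion in infinite dimensions was studied by Kuelbs (1975) and Albin (1992). Einmahl (1991) found that sums in Hilbert space need not behave as Gaussian sums do. This work relies on sharp tail estimates for particular norms, or on Gaussian approximation with a rate. Neither is available for a general Donsker class, and we know of no earlier test covering all such classes, or all Banach spaces. The proof below compares tail probabilities with one another without evaluating them.

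Call a family $\mathcal F$ of real functions on $X$ *Suslin* if it is indexed by a Suslin measurable space so that $(x,f)\mapsto f(x)$ is jointly measurable. Countable families are Suslin. So are the $P\in$-Suslin classes of Kuelbs and Dudley, with sets identified with their indicators. Suprema over Suslin families are universally measurable (Dudley, 1999, Section 5.3), and all families below are of this kind.

Let $Y_i(f):=f(X_i)$, $Y:=Y_1$ and $S_n:=Y_1+\dots+Y_n$. The functions need not be centered or integrable. A *boundary* is a sequence of measurable maps $b_n:\mathcal F\to(0,\infty]$, nondecreasing in $n$. It defines seminorms, possibly infinite and nonincreasing in $n$,

$$\|y\|_n:=\sup_{f\in\mathcal F}|y(f)|/b_n(f).$$

The problem is to decide whether $\|S_n\|_n>1$ i.o.

For example, let $X$ be a separable Banach space and $U_n$ an increasing sequence of closed symmetric convex neighborhoods of 0. By the Hahn–Banach and Lindelöf theorems, there is a countable set $\mathcal F$ of nonzero continuous linear forms such that, with $b_n(f):=\sup_{U_n}f$, the gauge of $U_n$ is $\|\cdot\|_n$ for every $n$. For a class of sets we take the functions $1_C-P(C)$. Each set may then have its own boundary, as in weighted or local empirical processes.

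Let $H(p):=p\ln(e/p)$ for $0<p\le1$, and $H(0):=0$. This function is increasing, concave and subadditive. By considering separately $p\ge e^{-t}$ and $p<e^{-t}$, we get

$$H(p)\le(1+t)(p+e^{-t}),\qquad t\ge0.\tag{1.2}$$

## 2. Statements of results

The main hypothesis keeps the boundary a fixed factor above some quantile of the sum:

$$\liminf_n\Pr(\|S_n\|_n\le\theta)>0\quad\text{for some }\theta\in(0,1).\tag{M}$$

Given (M), fix any $\eta$ with $0<\eta<1-\theta$, and let

$$q_n:=\Pr\big(\|S_n\|_n>1,\ \max\nolimits_{i\le n}\|Y_i\|_n\le\eta\big).$$

**2.1. THEOREM.** *Let $\mathcal F$ be a Suslin family and $(b_n)$ a boundary satisfying* (M). *Suppose that for some $0<r<\infty$,*

$$\sum_nE\min(1,\|Y\|_n^r)<\infty.\tag{L}$$

*Then $\Pr(\|S_n\|_n>1\text{ i.o.})$ is $0$ or $1$ according as $\sum_nH(q_n)/n$ converges or diverges.*

Section 3 is devoted to the proof. Here we draw consequences, borrowing Lemmas 3.1 and 3.3 where needed. First, if the boundary grows at least like a power, (L) need not be assumed.

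**2.2. THEOREM.** *Let $\mathcal F$ be a Suslin family. Assume* (M), *and that for some $\gamma>0$, $n^{-\gamma}b_n(f)$ is nondecreasing for every $f$. Then $\Pr(\|S_n\|_n>1\text{ i.o.})=0$ if*

$$\sum_n\Pr(\|Y\|_n>1)<\infty\qquad\text{and}\qquad\sum_n\frac{q_n}{n}\ln\frac e{q_n}<\infty .$$

*Otherwise this probability is $1$.*

PROOF. Let $T$ be the number of $n$ with $\|Y\|_n>1$, so that the first series equals $ET$. For $n>T$ we have $\|Y\|_n\le((T+1)/n)^\gamma$. Hence $\sum_n\min(1,\|Y\|_n^{2/\gamma})\le3T+2$. If $ET<\infty$, then (L) holds and Theorem 2.1 applies.

Suppose $ET=\infty$, and take an integer $d$ with $d^\gamma\ge2$. Then $\|Y\|_n\ge2\|Y\|_{dn}$, so $\sum_n\Pr(\|Y\|_n>2)=\infty$. Almost surely, for infinitely many $n$,

$$2<\|Y_n\|_n\le\|S_n\|_n+\|S_{n-1}\|_{n-1}.$$

This half of the argument does not use (M). □

Condition (M) leaves only one case undecided. If $\Pr(\|S_n\|_n>1)$ does not tend to 0, the boundary is crossed i.o. by the Hewitt–Savage law. If it tends to 0 and (M) fails, then $\|S_n\|_n\to1$ in probability along a subsequence. We give no test for such boundaries. Proposition 2.8 shows that $\theta=1$ cannot be allowed in (M).

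**2.3. COROLLARY.** *Let $V,V_1,V_2,\dots$ be i.i.d. in a separable Banach space, with partial sums $S_n$. Let $b_n/n^{1/2}$ be positive and nondecreasing. Assume either*

(a) *$S_n/b_n\to0$ in probability; or*

(b) *the space has type 2, $EV=0$, $b_n/n^{1/2}\to\infty$, and $b_n/n$ is nonincreasing.*

*Let $q_n:=\Pr(\|S_n\|>b_n,\ \max_{i\le n}\|V_i\|\le b_n/2)$. Then $\|S_n\|\le b_n$ for all large $n$ a.s. if and only if both $\sum\Pr(\|V\|>b_n)$ and $\sum H(q_n)/n$ converge.*

*If also $E\|V\|^2<\infty$ and $\liminf b_n^2/(nLLn)>0$, the criterion reduces to $\sum H(\Pr(\|S_n\|>b_n))/n<\infty$.*

PROOF. Case (a) is contained in Theorem 2.2. In case (b) we may assume $ET<\infty$, with $T$ as above, and it suffices to verify (a). Truncate the summands at $b_n$. We have $n\Pr(T\ge n)\to0$. Since $\|V\|\le b_{T+1}$, both

$$n\|V\|b_n^{-1}1_{\{T\ge n\}}\qquad\text{and}\qquad n\|V\|^2b_n^{-2}1_{\{T<n\}}$$

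are at most $T+1$. They tend to 0 a.s., hence also in mean. The first controls the expectation of the truncated sum. By type 2, the second controls its fluctuation. This gives (a).

For the last assertion, the moment condition gives $\sum LLn\,\Pr(\|V\|>b_n/2)<\infty$. Also $0\le\Pr(\|S_n\|>b_n)-q_n\le n\Pr(\|V\|>b_n/2)$. Now use subadditivity of $H$, and (1.2) with $t=2LLn$. □

For classes of sets the test takes its classical form.

**2.4. COROLLARY.** *Let $\mathcal C$ be a Suslin class and $\varphi_n>0$. Assume either*

(a) *$n^{1/2}\varphi_n$ is nondecreasing and $\liminf\varphi_n/(2LLn)^{1/2}>\Gamma(\mathcal C)$; or*

(b) *$\varphi_n$ is nondecreasing and $\Gamma(\mathcal C)<\sigma(\mathcal C)$.*

*Then $\Pr(\|\nu_n\|_{\mathcal C}>\varphi_n\text{ i.o.})$ is $0$ or $1$ according as*

$$\sum_n\frac{\varphi_n^2}{n}\Pr(\|\nu_n\|_{\mathcal C}>\varphi_n)\tag{2.5}$$

*converges or diverges. Suslin Donsker classes and Suslin Strassen log log classes have $\Gamma(\mathcal C)=0$. For these classes, if $\sigma(\mathcal C)>0$, the test therefore holds for every nondecreasing $\varphi_n$.*

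PROOF. Let $p_n:=\Pr(\|\nu_n\|_{\mathcal C}>\varphi_n)$. In case (a), (M) holds, (L) holds with $r=3$, and $q_n=p_n$ for large $n$. The bounded differences inequality states that

$$\Pr\big(\big|\|\nu_n\|_{\mathcal C}-E\|\nu_n\|_{\mathcal C}\big|>t\big)\le2\exp(-2t^2).$$

With (M), it gives $p_n\le\exp(-c\varphi_n^2)$ for some $c>0$ and all large $n$. Thus $H(p_n)\ge c\varphi_n^2p_n$. Conversely, (1.2) gives $H(p_n)\le3LLn\,(p_n+(\ln n)^{-2})$ for $n\ge16$, and $LLn=O(\varphi_n^2)$. So (2.5) converges exactly when $\sum H(p_n)/n$ does, and Theorem 2.1 applies.

In case (b), by (a) we may assume $\liminf\varphi_n/(2LLn)^{1/2}<c<\sigma(\{C\})$ for some $c$ and some $C\in\mathcal C$. Binomial moderate deviations then give a $\beta<1$ such that, for infinitely many $n$,

$$p_m\ge\Pr\big(\nu_m(C)>c(2LLn)^{1/2}\big)\ge(\ln n)^{-\beta}\qquad(n^{1/2}\le m\le n).$$

Hence $\sum p_m/m=\infty$. So (2.5) diverges, and the boundary is crossed i.o. by Lemma 3.3.

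For a Donsker class, $\|\nu_n\|_{\mathcal C}$ is bounded in probability, so $\Gamma(\mathcal C)=0$. For a Strassen log log class, $B_{\mathcal C}$ is compact and the distance of $\nu_n/(2LLn)^{1/2}$ from it tends to 0 a.s. Given $\varepsilon>0$, compactness provides a finite $\mathcal Q\subset\mathcal C$ with $\|y\|_{\mathcal C}\le\|y\|_{\mathcal Q}+\varepsilon$ on $B_{\mathcal C}$. Since $A(n,\mathcal Q)\to0$ in probability, $\Gamma(\mathcal C)\le\varepsilon$. □

For a Donsker class, let $G_P$ be the Gaussian limit of $\nu_n$, and put

$$\omega_n(\delta):=E\sup\{|\nu_n(C)-\nu_n(D)|:\ C,D\in\mathcal C,\ P(C\triangle D)\le\delta\}.$$

Define $\omega_\infty(\delta)$ in the same way from $G_P$.

**2.6. COROLLARY.** *Let $\mathcal C$ be a Suslin Donsker class with $\sigma(\mathcal C)>0$ and*

$$\omega_n(n^{-1/6})+\omega_\infty(n^{-1/6})=O\big((LLn)^{-1/2}\big).$$

*Then for every nondecreasing $\varphi_n>0$, the series* (2.5) *in the test can be replaced by*

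$$\sum_n\frac{\varphi_n^2}{n}\Pr(\|G_P\|_{\mathcal C}>\varphi_n).\tag{2.7}$$

PROOF. If $\liminf\varphi_n/(2LLn)^{1/2}<\sigma(\mathcal C)$, both series diverge as in the last proof. By concentration, both tails at $x$ are $O(\exp(-x^2))$, uniformly in $n$. So in both series the terms with $\varphi_n^2\ge4LLn$ have a finite sum. It remains to compare terms with $\varphi_n^2$ of order $LLn$.

By Sudakov's inequality, $\mathcal C$ has an $n^{-1/6}$-net $\mathcal Q$ for $P(C\triangle D)$ such that $d:=2|\mathcal Q|$ satisfies $\ln d=O(n^{1/6})$. Let $t:=1/\ln n$. By Lemma 3.1 and Gaussian concentration, the suprema defining $\omega_n(n^{-1/6})$ and $\omega_\infty(n^{-1/6})$ exceed their means by $t$ with probability $O(1/n)$.

On $\mathcal Q$ we use Lindeberg's method with a smoothed maximum (compare Chernozhukov, Chetverikov and Kato, 2014). For $\beta:=t^{-1}\ln d$, let

$$M(z):=\beta^{-1}\ln\sum_{C\in\mathcal Q}\big(e^{\beta z(C)}+e^{-\beta z(C)}\big).$$

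Then $\|z\|_{\mathcal Q}\le M(z)\le\|z\|_{\mathcal Q}+t$. For $k\le3$, the $k$th derivative of $M$ in a direction $w$ is $O(\beta^{k-1}\|w\|_{\mathcal Q}^k)$. Let $\psi$ be a smooth step from 0 to 1 over an interval of length $t$, with $k$th derivative $O(t^{-k})$. Replacing the $n$ summands one at a time by independent copies of $n^{-1/2}G_P$ changes $E\psi(M(\nu_n))$ by $O(t^{-3}n^{1/3}n^{-1/2})$ in all. Consequently, for some $K$, all large $n$ and all $x$,

$$\Pr(\|\nu_n\|_{\mathcal C}>x)\le\Pr\big(\|G_P\|_{\mathcal C}>x-K(LLn)^{-1/2}\big)+n^{-1/7}.$$

The same holds with $\nu_n$ and $G_P$ interchanged.

Let $\Phi$ be the standard normal distribution function. By Ehrhard's (1983) inequality, the increasing function $\Phi^{-1}(\Pr(\|G_P\|_{\mathcal C}\le x))$ is concave. So for large $x$ it is Lipschitz and $O(x)$. Changing $x$ by $O(1/x)$ therefore changes $\Pr(\|G_P\|_{\mathcal C}>x)$ by a bounded factor. The two series thus converge together. □

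Let $J(s)$ be the bracketing or the uniform $L^2$ entropy integral of $\mathcal C$ over $(0,s)$. The local maximal inequalities of van der Vaart and Wellner (1996, Lemma 3.4.2; 2011) and Dudley's entropy bound give

$$\omega_n(s^2)+\omega_\infty(s^2)=O\big(J(s)+J(s)^2s^{-2}n^{-1/2}\big).$$

So the rate in Corollary 2.6 holds whenever $J(s)=O((\ln\ln(1/s))^{-1/2})$ as $s\downarrow0$. This covers all Suslin Vapnik–Červonenkis classes. It also covers the planar convex sets and the sets with smooth boundaries in Corollaries 2.7 and 2.8 of Kuelbs and Dudley (1980). For half-lines, (2.7) is equivalent to (1.1).

The next examples show that the hypotheses cannot be dropped.

**2.8. PROPOSITION.** *Let $P$ be Lebesgue measure on $[0,1]$.*

(I) *For each $c>0$ there is a $P\in$-Suslin class with $\sigma(\mathcal C)=\frac12$, $\Gamma(\mathcal C)=c$ and $LS(\mathcal C)=\max(c,\frac12)$. If $c\ge\frac12$, there is a nondecreasing $\varphi_n$ such that $\liminf\Pr(\|\nu_n\|_{\mathcal C}\le\varphi_n)>0$ and* (2.5) *converges, but $\|\nu_n\|_{\mathcal C}>\varphi_n$ i.o. almost surely.*

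(II) *For each $a\in(0,\frac12)$ there is a $P\in$-Suslin Donsker class with $\sigma(\mathcal C)=\frac12$, $\omega_\infty\equiv0$ and $\omega_n(1)=O((LLn)^{-a})$, and a nondecreasing $\varphi_n$, such that* (2.7) *converges but $\|\nu_n\|_{\mathcal C}>\varphi_n$ i.o. almost surely.*

PROOF. For (I) let $s(n):=c\,(2n(LLn+3\ln LLn))^{1/2}$, and for (II) let $s(n):=n^{1/2}(LLn)^{-a}$. Put

$$s_k:=\lceil s(2^k)\rceil,\qquad R_k:=[0,2^{-k}s_k],\qquad A:=(\tfrac12,1].$$

From some $k_0$ on, $s_k$ increases, $R_k$ decreases, and $R_k$ is disjoint from $A$. Let $\mathcal D$ consist of the finite sets $D$ such that $D\subset R_k$ and $|D|\le s_k$ for some $k\ge k_0$. With the usual Borel structure on finite sets, both classes below are $P\in$-Suslin.

Let $Z_n:=\sup_{D\in\mathcal D}nP_n(D)$, which is nondecreasing in $n$. Almost surely, for $k>k_0$ and $2^{k-1}<n\le2^k$,

$$\min(s_k,nP_n(R_k))\le Z_n\le\max(s_{k-1},nP_n(R_k)).\tag{2.9}$$

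By Bernstein's inequality and the Borel–Cantelli lemma, $nP_n(R_k)\sim n2^{-k}s_k$ a.s. over these ranges. Hence a.s.

$$\limsup_n\frac{Z_n}{s(n)}=\lim_k\frac{Z_{2^k}}{s(2^k)}=1,\qquad\liminf_n\frac{Z_n}{s(n)}\ge2^{-1/2}.$$

(I) Take $\mathcal C:=\mathcal D\cup\{A\}$. Then $\|\nu_n\|_{\mathcal C}=\max(n^{-1/2}Z_n,|\nu_n(A)|)$, which gives the three values.

Let $c\ge\frac12$. For large $k$ set $\varphi_n:=2^{-k/2}(s_k-1)$ on $2^{k-1}<n\le2^k$, and make $\varphi_n$ constant before that. For large $k$ this value is at least $2^{-(k-1)/2}s_{k-1}$. So $\varphi_n$ is nondecreasing and $n^{1/2}\varphi_n\ge s_{k-1}$.

Write $x:=n2^{-k}$. By (2.9), $Z_n>n^{1/2}\varphi_n$ requires $nP_n(R_k)$ to exceed its mean $xs_k$ by at least $(1-x)s_k/3-1$. This has probability at most $\frac12+o(1)$. If $x\le1-k^{-2}$, it has probability $O(1/n)$. The remaining $n$ in the $k$th range contribute $O(k^{-2}\ln k)$ to (2.5). Also

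$$\Pr(|\nu_n(A)|>\varphi_n)\le2\exp(-2\varphi_n^2)=O\big((\ln n)^{-1}(LLn)^{-3}\big).$$

So (2.5) converges and the lower limit is positive. On the other hand, at $n=2^k$ the boundary is crossed whenever $nP_n(R_k)\ge s_k$. The probability of this tends to $\frac12$, and Lemma 3.3 applies.

(II) Take $\mathcal C:=\{A\cup D:D\in\mathcal D\}$. Then $0\le\nu_n(A\cup D)-\nu_n(A)\le n^{-1/2}Z_n$, and $EZ_n=O(s(n))$ by (2.9). So $\mathcal C$ is a Donsker class with the stated moduli, and $\|G_P\|_{\mathcal C}=|G_P(A)|$.

Let $\varphi_n:=(LLn/2)^{1/2}+\frac12(LLn)^{-a}$. For $n\ge16$ the Gaussian tail at $\varphi_n$ is at most $2(\ln n)^{-1}\exp(-(LLn)^{1/2-a})$, so (2.7) converges. By the test for coin tossing, $\nu_n(A)>(LLn/2)^{1/2}$ i.o. Eventually $n^{-1/2}Z_n>\frac12(LLn)^{-a}$, so $\|\nu_n\|_{\mathcal C}>\varphi_n$ i.o. □

Thus the strict inequality in Corollary 2.4(b) and the exponent of $LLn$ in Corollary 2.6 are best possible. By (1.2), the boundary in (I) also shows that Theorems 2.1 and 2.2 fail for $\theta=1$.

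Kuelbs and Dudley (1980, Section 1) knew of no class with $\sigma(\mathcal C)<LS(\mathcal C)<\infty$, and of no log log class that is not a Strassen log log class. Part (I) gives the first when $c>\frac12$. It gives the second when $c\le\frac12$, since $\Gamma(\mathcal C)>0$. Related phenomena are known for Banach space valued variables (Alexander, 1989).

## 3. Proof of the integral test

We first describe the argument. Exchangeability reduces the problem to estimating the probability of a crossing between times $N$ and $2N$ (Lemma 3.3). After truncation, the steps are small and the largest variance of a normalized coordinate of the sum is at most of order $1/\ell$, for a large number $\ell$. The crossing probabilities that matter then have logarithms of order $-\ell$.

Lemma 3.5 shows that changing the time by $N/\ell$, or the level by $1/\ell$, costs only a constant factor and a small additive error. It is proved by deleting one group of observations and adding a fresh one. This gives the upper bound. Lemma 3.4 shows that crossings more than $N/\ell$ apart are weakly correlated, which gives the lower bound. So the block acts like about $\ell$ separate trials, and this accounts for the logarithm in $H$.

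In Lemmas 3.1 and 3.5, $\|y\|:=\sup_{g\in\mathcal G}|y(g)|$ for a Suslin family $\mathcal G$. We may assume $\mathcal G=-\mathcal G$.

**3.1. LEMMA.** (Talagrand's inequality). *There is an absolute constant $K_0$ such that if $|g|\le\tau$ and $n\operatorname{Var}g(X_1)\le v$ for all $g\in\mathcal G$, then for $t>0$,*

$$\Pr\big(\big|\|S_n\|-E\|S_n\|\big|\ge t\big)\le K_0\exp\Big(-\frac{t^2}{K_0(v+\tau E\|S_n\|+\tau t)}\Big).$$

PROOF. Let $V:=E\sup_g\sum_{i\le n}g(X_i)^2$. For countable $\mathcal G$, Theorem 1.4 of Talagrand (1996) bounds the probability by

$$K\exp\big(-t(K\tau)^{-1}\ln(1+t\tau/V)\big)\le K\exp\big(-t^2/(K(V+\tau t))\big).$$

For Suslin $\mathcal G$, apply this with $P$ replaced by the empirical law of an auxiliary sample. On that finite set, $\mathcal G$ reduces to a countable family. Let the auxiliary sample size tend to infinity. By the strong law for bounded $U$-statistics, the bound passes to $P$, with a larger absolute constant.

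Finally, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give, for independent random signs $e_i$,

$$V\le n\sup_gEg^2+8\tau E\Big\|\sum_ie_iY_i\Big\|\le v+41\tau E\|S_n\|.$$

Here we used $n\|EY\|\le E\|S_n\|$. □

Let $E_m$ denote conditional expectation given $X_1,\dots,X_m$. Let $F$ be a symmetric, square integrable function of $X_1,\dots,X_n$, with Hoeffding decomposition $F=\sum_IF_I$ over $I\subset\{1,\dots,n\}$. Then $EF_I^2$ depends only on $k=|I|$; call it $w_k$. For $m\le n$,

$$E(E_mF)^2=\sum_k\binom mkw_k\le\sum_k\Big(\frac mn\Big)^k\binom nkw_k.\tag{3.2}$$

In particular $\operatorname{Var}E_mF\le(m/n)\operatorname{Var}F$, a known inequality (see Dembo, Kagan and Shepp, 2001). Let $\Delta_j$ be the set of integers in $[2^j,2^{j+1})$.

**3.3. LEMMA.** *For each $n$, let $A_n$ be an event depending symmetrically on $X_1,\dots,X_n$. Let $\pi_j:=\Pr(\bigcup_{n\in\Delta_j}A_n)$. Then $\Pr(A_n\text{ i.o.})$ is $0$ or $1$ according as $\sum\pi_j$ converges or diverges. In particular it is $1$ if $\sum\Pr(A_n)/n=\infty$.*

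PROOF. Let $\chi_j$ be the indicator of the $j$th union. It is symmetric in the first $2^j$ observations. For $i<j$, apply the variance inequality to $F=E_{2^j}\chi_j$ with $m=2^{i+1}$. It gives

$$\operatorname{Cov}(\chi_i,\chi_j)\le2^{(i+1-j)/2}(\pi_i\pi_j)^{1/2}.$$

Hence $\operatorname{Var}\sum_{j\le k}\chi_j\le8\sum_{j\le k}\pi_j$. If $\sum\pi_j=\infty$, Chebyshev's inequality gives $\sum\chi_j=\infty$ a.s. The other case is the Borel–Cantelli lemma. Lastly, $\sum_{n\in\Delta_j}\Pr(A_n)/n\le\pi_j$. □

Hypercontractivity fails on general product spaces, but it survives for functions that no single coordinate changes much. Keevash, Lifshitz, Long and Minzer (2024) prove deeper results of this kind. The following version needs only Taylor's formula and the tensorization argument of Bonami (1970).

**3.4. LEMMA.** *Let $F$ be a positive, bounded, symmetric function of $X_1,\dots,X_n$. Suppose that changing one argument multiplies $F$ by at most $e$. Then for $1\le m\le n$ and $p:=1+(m/n)^{1/2}$,*

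$$\big(E(E_mF)^2\big)^{1/2}\le(EF^p)^{1/p}.$$

PROOF. Let $t:=p-1$. For a function $u$ of one variable, let $Qu:=tu+(1-t)Eu$. Suppose that $u>0$ and the ratios of its values are at most $e$. Normalize $Eu=1$, so that $u\le e$. Since $p\le2$, Taylor's formula gives

$$Eu^p\ge1+\tfrac12p(p-1)e^{p-2}\operatorname{Var}u.$$

By Bernoulli's inequality and $e^{t-1}\ge t$,

$$(Eu^p)^{2/p}\ge1+te^{t-1}\operatorname{Var}u\ge1+t^2\operatorname{Var}u=E(Qu)^2.$$

Now let $Q'$ apply $Q$ in each of the variables $x':=(x_1,\dots,x_{n-1})$. Averaging preserves the ratio condition in $x_n$. The one variable inequality, Minkowski's inequality and induction on $n$ give, in turn,

$$\|Q^{\otimes n}F\|_{L^2}\le\big\|\,\|Q'F\|_{L^p(dx_n)}\big\|_{L^2(dx')}\le\big\|\,\|Q'F\|_{L^2(dx')}\big\|_{L^p(dx_n)}\le\|F\|_{L^p}.$$

The square of the left side is $\sum_kt^{2k}\binom nkw_k$. Since $t^2=m/n$, (3.2) finishes the proof. □

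We use the Berry–Esseen theorem in the following form. If a sum of i.i.d. terms bounded by $\tau$ has standard deviation $s$, its distribution function is within $2\tau/s$ of the normal one with the same mean and variance.

**3.5. LEMMA.** *For each $\delta\in(0,1)$ there are $\kappa>0$ and $\ell_0,K_1<\infty$ with the following property. Let $N$ be an integer, $\ell_0\le\ell\le N$ and $h:=\lfloor N/\ell\rfloor$. Suppose that*

$$|g|\le\kappa/\ell,\qquad N\operatorname{Var}g(X_1)\le1/\ell\quad(g\in\mathcal G),\qquad E\|S_k\|\le3\quad(k\le3N).$$

(a) *For all $m$ and $x$,*

$$\Pr\big(\max\nolimits_{m\le k\le m+h}\|S_k\|>x\big)\le2\Pr(\|S_{m+h}\|>x-5/\ell).$$

(b) *If $N/2\le n\le n'\le3N$, $n'-n\le2h$ and $x\ge E\|S_{n'}\|+\delta$, then*

$$\Pr(\|S_{n'}\|>x)\le K_1\Pr(\|S_n\|>x+5/\ell)+e^{-9\ell}.$$

PROOF. Take $\ell_0\ge12$ and $\kappa\le1$. Note that $N/(2\ell)\le h\le N/\ell$ and $|Eg|\le3/N$.

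(a) Condition on the observations up to the first $k\ge m$ with $\|S_k\|>x$, and fix $g$ with $S_k(g)>x$. The increment $S_{m+h}(g)-S_k(g)$ has mean at least $-3/\ell$ and variance at most $\ell^{-2}$. So it is at least $-5/\ell$ with probability at least $\frac34$. Here and below, Fubini's theorem makes a measurable choice of $g$ unnecessary.

(b) *Functions of small variance.* For $a>0$, let $\mathcal G_1:=\{g\in\mathcal G:N\operatorname{Var}g\ge a/\ell\}$. The supremum of $S_{n'}$ over $\mathcal G\setminus\mathcal G_1$ has mean at most $\min(3,x-\delta)$. By Lemma 3.1, it exceeds $x$ with probability at most

$$K_0\exp\big(-\delta^2\ell/(K_0(3a+4\kappa))\big).$$

Fix $a:=\delta^2/(77K_0)$. For $\kappa\le a$ and $\ell_0$ large, this bound is at most $e^{-10\ell}$.

*Deleting a group.* Let $d:=n'-n+h$ and $M:=\lfloor n'/d\rfloor$. Since $h\le d\le3h$, we have $\ell/12\le M\le6\ell$. Let $\xi_1,\dots,\xi_M$ be the sums of the $Y_i$ over $M$ disjoint groups of $d$ indices in $\{1,\dots,n'\}$. By Lemma 3.1, for a large enough absolute constant $D$,

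$$\Pr\Big(\max_{I\subset\{1,\dots,M\}}\Big\|\sum_{i\in I}\xi_i\Big\|>D\Big)\le2^{6\ell}K_0\exp\Big(-\frac{(D-3)^2\ell}{K_0(3+D)}\Big)\le e^{-10\ell}.$$

Outside this event, $\sum_i\xi_i(g)^+\le D$ for every $g$. So for each $g$, at least $M/2$ indices $i$ satisfy $\xi_i(g)\le2D/M\le24D/\ell$.

Thus if $\|S_{n'}\|>x$ and neither exceptional event occurs, then at least $M/2$ of the $M$ events

$$\{(S_{n'}-\xi_i)(g)>x-24D/\ell\text{ for some }g\in\mathcal G_1\}$$

occur. Since $n'-d=n-h$, each of them has probability

$$w:=\Pr\big(S_{n-h}(g)>x-24D/\ell\text{ for some }g\in\mathcal G_1\big).$$

Taking the expected number that occur gives $\Pr(\|S_{n'}\|>x)\le2w+2e^{-10\ell}$.

*Adding a group.* For $g\in\mathcal G_1$, the sum $S_h(g)$ has mean at least $-3/\ell$ and variance at least $a/(2\ell^2)$. By the Berry–Esseen theorem,

$$\Pr\big(S_h(g)\ge(24D+5)/\ell\big)\ge1-\Phi\big((24D+8)(2/a)^{1/2}\big)-2\kappa(2/a)^{1/2}.$$

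Choose $\kappa$ so small that the right side is a positive number $c_1$, depending only on $\delta$. Conditioning on the first $n-h$ observations gives $\Pr(\|S_n\|>x+5/\ell)\ge c_1w$. Take $K_1:=2/c_1$. □

**Proof of Theorem 2.1.** Put

$$\pi_j:=\Pr(\|S_n\|_n>1\text{ for some }n\in\Delta_j),\qquad J_j:=\sum_{n\in\Delta_j}H(q_n)/n.$$

By Lemma 3.3, it suffices to show that $\sum\pi_j$ and $\sum J_j$ converge together. *Assume from now on that at least one of them converges.* Throughout, $j$ is large and $N:=2^j$. Constants $K$ and $c$ do not depend on $j$, and $K$ may change from line to line.

*Step 1. Truncation.* Define

$$\varepsilon=\varepsilon_j:=NE\min(1,\|Y\|_{N/2}^r)+j^{-2},\qquad\lambda:=\ln(1/\varepsilon),\qquad\tau:=\lambda^{-5}.$$

By (L) and the monotonicity of the seminorms, $\sum\varepsilon_j<\infty$. So $\lambda\to\infty$, while $\lambda\le2\ln j$.

Call the $i$th step *large* if $\|Y_i\|_{N/2}>\tau$. Its probability $\alpha$ satisfies $N\alpha\le\varepsilon\lambda^{5r}\to0$. Replace each large step by an independent step conditioned not to be large. The resulting steps $Y_i'$ are i.i.d., and they are independent of the set of indices at which replacements were made. Let $S_n'$ be their partial sums. The lemmas will be applied to $S_n'$ on the sample space $\{\|Y\|_{N/2}\le\tau\}$. Put

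$$q_n':=\Pr(\|S_n'\|_n>1),\qquad\pi':=\Pr(\|S_n'\|_n>1\text{ for some }n\in\Delta_j).$$

With probability at least $\frac12$, none of the first $2N$ steps is large. Since $\tau\le\eta$, it follows that

$$\pi'\le2\pi_j,\qquad q_n'\le2q_n\quad(N/2\le n<2N).\tag{3.6}$$

Finally, with $1/0:=\infty$, let

$$v:=N\sup_f\operatorname{Var}\big(Y_1'(f)/b_N(f)\big),\qquad\ell=\ell_j:=\min(1/v,\lambda^2).$$

Then $v\le1/\ell$ and $\tau\ell^2\le1/\lambda$.

*Step 2. The series $\sum_j\exp(-7\ell_j)$ converges.* If $\ell=\lambda^2$, then $e^{-7\ell}\le\varepsilon$. Otherwise $\ell=1/v<\lambda^2$. In that case choose $g=\pm f/b_N(f)$ with $EY_1'(g)\ge0$ and $N\operatorname{Var}Y_1'(g)\ge v/2$, and let $M:=\lceil\ell\rceil$.

For $n\in\Delta_{j-1}$, split the first $n$ steps into $M$ groups, each of at least $N/(4M)$ steps. The sum of the $Y_i'(g)$ over a group has nonnegative mean and variance at least $1/(8M^2)$. Since $\tau M\to0$, this sum exceeds $1/M$ with probability at least $1-\Phi(8^{1/2})-o(1)\ge e^{-7}$. Hence

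$$q_n'\ge\Pr(\|S_n'\|_N>1)\ge e^{-7M}\ge e^{-7-7\ell}.$$

By (3.6), in both cases

$$e^{-7\ell}\le\varepsilon+K\min_{n\in\Delta_{j-1}}q_n\le\varepsilon+K\min(\pi_{j-1},J_{j-1}).$$

The right side is summable by our assumption.

In particular $\ell\to\infty$. Call a quantity *negligible* if it is $O(\varepsilon+e^{-7\ell})$. Negligible quantities are summable in $j$. Let $h:=\lfloor N/\ell\rfloor$.

*Step 3. The means.* Let $m\in\Delta_j$ and $\mu:=E\|S_m'\|_m$. By (M) and $N\alpha\to0$, the probability that $\|S_m'\|_m\le\theta$ is bounded away from 0. If $\mu>\theta$, Lemma 3.1 therefore gives $(\mu-\theta)^2\le K(1/\ell+\tau\mu)$. So $\mu\le\theta+o(1)$, uniformly in $m$.

For $k\ge m$, exchangeability gives $E\|S_k'\|_m\le(k/m)\mu$. For $k\le m$, Jensen's inequality gives $E\|S_k'\|_m\le\mu+(m-k)\|EY_1'\|_m$, and also $m\|EY_1'\|_m\le\mu$. So in both cases $E\|S_k'\|_m\le(1+|k-m|/m)\mu$. With $\delta:=(1-\theta-\eta)/3$, we obtain

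$$E\|S_k'\|_m\le3\quad(k\le3N),\qquad E\|S_k'\|_m\le\theta+\delta\quad(|k-m|\le h).$$

Thus Lemma 3.5 applies to $S'$ and each seminorm $\|\cdot\|_m$, $m\in\Delta_j$. Also, by Lemma 3.1, for some $c\in(0,1)$,

$$\Pr(\|S_k'\|_m>\theta+2\delta)\le e^{-c\ell}\qquad(m\in\Delta_j,\ |k-m|\le h).\tag{3.7}$$

*Step 4. Large steps are negligible.* Cover $\Delta_j$ by the windows $[m,m+h)$, where $m=N,N+h,\dots$ and $m<2N$. There are at most $3\ell$ windows. For $k$ in such a window, $\|\cdot\|_k\le\|\cdot\|_m$. Since $1-\eta=\theta+3\delta$, Lemma 3.5(a) and (3.7) give

$$\Pr(\|S_n'\|_n>1-\eta-\tau\text{ for some }n\in\Delta_j)\le6\ell e^{-c\ell}\le e^{-c\ell/2}.$$

If only one step $Y_i$ is replaced, and $\|Y_i\|_n\le\eta$, then $\|S_n-S_n'\|_n\le\eta+\tau$. Put

$$\rho:=2N\alpha e^{-c\ell/2}+(2N\alpha)^2.$$

Distinguish whether there are no large steps, exactly one, or at least two. By the independence noted in Step 1,

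$$q_n\le q_n'+\rho\quad(n\in\Delta_j),\qquad\pi_j\le\pi'+\rho+2\eta^{-r}\varepsilon.\tag{3.8}$$

The last term bounds the probability that $\|Y_i\|_{N/2}>\eta$ for some $i\le2N$.

We have $\rho\le2\varepsilon\lambda^{5r}e^{-c\ell/2}+4\varepsilon^2\lambda^{10r}$. If $\ell\ge\lambda^{1/2}$, then $\rho\le\varepsilon/\lambda^2$, and so $H(\rho)\le\varepsilon$. If $\ell<\lambda^{1/2}$, then $\rho\le\varepsilon^{3/4}$, and so $H(\rho)\le e^{-\lambda/2}\le e^{-7\ell}$. Thus $H(\rho)$ is negligible, and so is $\rho$.

*Step 5. The upper bound.* Fix a window $[m,m+h)$. For $m-h<n\le m$, let $u_n:=\Pr(\|S_n'\|_m>1)$. The two parts of Lemma 3.5 give

$$\Pr(\|S_k'\|_k>1\text{ for some }k\in[m,m+h))\le2\Pr(\|S_{m+h}'\|_m>1-5/\ell)\le2K_1u_n+2e^{-9\ell}.$$

By (3.7), $u_n\le e^{-c\ell}$. By monotonicity and (3.6), $u_n\le q_n'\le2q_n$. Hence

$$c\ell u_n\le H(u_n)\le2H(q_n).$$

Average over the $h$ values of $n$, use $\ell h\ge N/2$, and sum over the windows. The intervals $(m-h,m]$ are disjoint and lie in $\Delta_{j-1}\cup\Delta_j$. We get $\pi'\le K(J_{j-1}+J_j)+6\ell e^{-9\ell}$. By (3.8),

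$$\pi_j\le K(J_{j-1}+J_j)+\text{a negligible term}.\tag{3.9}$$

*Step 6. The lower bound.* For $n\in\Delta_j$, let $A_n:=\{\|S_n'\|_n>1\}$ and

$$F_n:=\min\big(1,\exp((\|S_n'\|_n-1)/(2\tau))\big).$$

Then $1_{A_n}\le F_n\le1$, and $F_n$ satisfies the hypotheses of Lemma 3.4. Where $\|S_n'\|_n\le1-5/\ell$, we have $F_n\le\exp(-5/(2\tau\ell))\le e^{-9\ell}$. So Lemma 3.5(b), with $n'=n$, gives

$$EF_n\le a_n:=K_1q_n'+2e^{-9\ell}.$$

By (3.7), $a_n\le e^{-c\ell/2}$.

Let $m\le n$ be in $\Delta_j$ and $p:=1+(m/n)^{1/2}$. Then $1/p-1/2\ge(n-m)/(16N)$. By the Cauchy–Schwarz inequality, Lemma 3.4 and $F_n^p\le F_n$,

$$\Pr(A_m\cap A_n)\le E(1_{A_m}E_mF_n)\le a_m^{1/2}a_n^{1/p}\le\tfrac12(a_m+a_n)\exp\Big(-\frac{c\ell(n-m)}{32N}\Big).$$

Here $E_m$ conditions on $Y_1',\dots,Y_m'$. Let $W:=\sum_{n\in\Delta_j}1_{A_n}$. Summing over $m$ and $n$ gives

$$EW^2\le K(N/\ell)(EW+Ne^{-9\ell}).$$

Now $(EW)^2\le\pi'EW^2$. Considering separately $EW\ge Ne^{-9\ell}$ and $EW<Ne^{-9\ell}$, we find

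$$\ell\,EW/N\le K\pi'+\ell e^{-9\ell}.$$

By (3.8), subadditivity of $H$, and (1.2) with $t=8\ell$,

$$J_j\le N^{-1}\sum_{n\in\Delta_j}H(q_n')+H(\rho)\le9\ell\,(EW/N+e^{-8\ell})+H(\rho).$$

Together with (3.6), this yields

$$J_j\le K\pi_j+\text{a negligible term}.\tag{3.10}$$

By (3.9) and (3.10), convergence of either $\sum\pi_j$ or $\sum J_j$ implies convergence of the other. □
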